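# Sample-Optimal Data Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner has $m$ samples from a target distribution that is an unknown mixture of $N$ sources, and may draw $n$ samples in total from sources of its choice. Faw et al. studied this problem with exact access to the target risk and left open how much target data it requires. We determine the joint dependence on $m$ and $n$ for convex Lipschitz learning. If the gradients have effective dimension $d$, the optimal normalized excess risk is $\sqrt\rho$ up to a factor $O(\sqrt{\log(2Nm)})$, where

$$\rho=\min\Big\{1,\ \frac dm,\ \frac dn+\min\Big\{\frac Nm,\frac1{\sqrt m}\Big\}+\sqrt{\frac{Nd}{nm}}\Big\}.$$

For strongly convex risks it is $\rho$, up to logarithmic factors. The rate is attained in polynomial time by an algorithm that selects sources according to inner products between independent estimates of source and target gradients. In particular, with $\tilde O(N/\epsilon^2)$ target samples, accuracy $\epsilon$ costs $O(d\log N/\epsilon^2)$ source samples, within a factor $\log N$ of the cost when the mixture is known. Every non-adaptive allocation needs $\Omega(Nd/\epsilon^2)$ source samples unless the target data nearly suffice by themselves.

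**Index Terms.** Data mixing, multiple-source adaptation, device selection, sample complexity.

## I. Introduction

Models are often trained for a population that supplies little data. A new hospital, region or group of users may contribute a small validation set, while many other sources can supply samples on request. If the target population is a mixture of these sources, one would like to sample them in the right proportions. Those proportions are usually unknown.

Faw et al. [2] formalized this problem with a budget on source samples. Their analysis assumes that the target risk can be evaluated exactly, and they leave the required size of the validation set as an open question. Mansour et al. [3] showed that $\tilde O(N/\epsilon^2)$ target samples suffice to choose among mixtures of $N$ sources. However, they fix the source datasets in advance. Since the target could equal any one source, each dataset must then be large enough to train a model by itself. This multiplies the source budget by $N$.

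In this paper, we show that the factor $N$ can be avoided, and we find the full trade-off between the two kinds of data. The starting point is an idea that Nguyen et al. [1] introduced to speed up federated learning. They measure the usefulness of a device by the inner product of its gradient with the gradient of the objective, and favor devices accordingly. Their FOLB algorithm estimates these inner products from independently sampled sets.

For data mixing, this idea has a statistical benefit. Estimating the gradient of one source is as expensive as training on that source. Estimating its inner product with the target gradient is much cheaper, because independent errors in high dimension are nearly orthogonal. All $N$ sources can therefore be scored for about the price of learning one.

The scores must be recomputed as the model changes, and new data for every round would be too expensive. Reusing data creates two difficulties. The server may overfit its target sample, and the selection distribution may concentrate on many devices in turn, forcing each to collect a large dataset. Our algorithm, damped aligned sampling (DAS), controls both effects.

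### A. Outline and Summary of Contributions

- We show that alignment scores certify progress for any convex target risk. We also give a multiplicative update for which the peak selection probabilities of all devices sum to $O(\log N)$ (Section III).
- We propose DAS, which reaches accuracy $\epsilon$ with $\tilde O(d/\epsilon^2+Nd/(m\epsilon^4))$ source samples once $m\ge\tilde\Omega(\min\{N,\epsilon^{-2}\}/\epsilon^2)$. It needs no smoothness and tolerates targets that are only approximate mixtures (Section IV).
- We prove that each of these terms is necessary and that non-adaptive sampling can be worse by a factor of nearly $N$. This gives the minimax rates for convex and strongly convex risks (Section V).

### B. Related Work

Mix&Match [2] runs an optimistic tree search over mixtures for smooth, strongly convex risks, using exact values of the target risk. We keep its mixture assumption and its on-demand access to sources. We replace the exact values by a finite target sample, on which gradients may be computed. Its budget counts SGD steps with one sample each, whereas ours counts samples and allows reuse.

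The LMSA algorithm [3] handles general bounded losses. With $n_k$ samples from source $k$, a class of VC dimension $d$ and true weights $\lambda^\star$, its excess risk is
$$\tilde O\Big(\sqrt{d\textstyle\sum_k(\lambda_k^\star)^2/n_k}+\sqrt{N/m}\Big).$$
The sum is at least $N/n$ for the worst $\lambda^\star$, and the algorithm trains exponentially many models in $N$. Recent work on the cost of adaptation [4] also takes the source sample sizes as given. Chen et al. [5] sample source tasks adaptively under a different assumption, a shared linear representation.

Reweighting data by gradient alignment is an established technique [1], [6]. Multiplicative updates with alignment scores appear in DoGE [7] and DGA [8], and Das et al. [9] analyze the convergence of bilevel data mixing. To our knowledge, no earlier analysis gives the optimal source and target sample sizes.

Several of our tools have precedents. Multi-distribution learning saves a factor $N$ through on-demand sampling, for the different goal of minimizing the worst source risk [10]–[12]. There, Zhang et al. [11] reuse samples by bounding the sum of the peak weights of Hedge. We control the same quantity by changing the update, in the spirit of online covering [13]. Inner products of independent samples underlie high-dimensional two-sample tests [14] and their use in multi-task averaging [15]. We also use accuracy certificates [16] and Maurey's sampling argument. The term $\min\{N/m,m^{-1/2}\}$ is familiar from convex aggregation [17]. Our proofs invoke no theorem from these works.

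## II. Preliminaries and Modeling Assumptions

We describe the sampling model (Section II-A), two baselines (Section II-B) and our assumptions (Section II-C).

### A. System and Learning Model

A server is connected to $N\ge2$ devices. Device $k$ can draw independent samples from an unknown distribution $P_k$. The server holds independent samples $z_1,\dots,z_m$ from an unknown target $Q$.

Models lie in a compact convex set $\mathcal W$ in a Euclidean space of any dimension, with $0\in\mathcal W$ and $\|w\|\le R$ on $\mathcal W$. The loss $\ell(w,z)$ has a known measurable (sub)gradient $g(w,z)$. Write
$$f(w)=\mathbb E_Q\ell(w,z),\qquad \nabla f(w)=\mathbb E_Qg(w,z),\qquad \nabla F_k(w)=\mathbb E_{P_k}g(w,z).$$
Let $w^\star$ minimize $f$ on $\mathcal W$. The *excess risk* of $w\in\mathcal W$ is $f(w)-f(w^\star)$.

An algorithm may choose the device for each new sample using everything it has seen. It is *non-adaptive* if it fixes the number of samples per device before seeing any source sample.

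### B. Standard Learning Algorithms

If $\|g\|\le L$, projected SGD on $q$ samples from $Q$ has expected excess risk at most $LR/\sqrt q$ for convex $f$. Training on the target sample alone thus gives $LR/\sqrt m$. A learner that knows the mixture can simulate $Q$ from the sources and obtain $LR/\sqrt n$. The latter baseline is called the Genie in [2].

### C. ML Model Assumptions

**Assumption 1 (convex target).** The function $f$ is convex on $\mathcal W$, and $\nabla f(w)$ is a subgradient at $w$.

**Assumption 2 (directional scale $\sigma$).** For each $P\in\{P_1,\dots,P_N,Q\}$, each $w\in\mathcal W$ and each vector $u$, the gradient $g=g(w,z)$ satisfies
$$\|\mathbb E_Pg\|\le\sigma,\qquad \mathbb E_P\exp\langle u,g-\mathbb E_Pg\rangle\le\exp(\sigma^2\|u\|^2/2).$$

**Assumption 3 (effective dimension $d$).** For some $d\ge1$, we have $\|g(w,z)\|\le L=\sigma\sqrt d$ for all $w,z$.

**Assumption 4 ($\tau$-approximate mixture).** Some probability vector $\lambda^\star$ satisfies $\|\nabla f(w)-\sum_k\lambda_k^\star\nabla F_k(w)\|\le\tau$ for all $w\in\mathcal W$.

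Every $L$-Lipschitz problem satisfies Assumptions 2 and 3 with $\sigma=L$ and $d=1$. A larger $d$ records that the gradient is spread over many directions. For example, hinge or logistic loss with $O(1)$-sub-Gaussian features in $\{\pm1\}^d$ has $\sigma=O(1)$.

If $Q=\sum_k\lambda_k^\star P_k$, Assumption 4 holds with $\tau=0$. We call such a problem a *mixture instance* when it also satisfies Assumptions 1–3.

Throughout, $c,C$ denote positive universal constants, $\epsilon\in(0,1/2]$, and $\iota=\log(2Nm)$. In the algorithm and its analysis we rescale so that $\sigma=R=1$.

**Technical approach:** We summarize a run of SGD by one vector-valued feature. If its mean is similar under the target and under the current mixture, the run has produced a good model. Otherwise, the inner products of the source means with the difference show how to improve the mixture. We estimate these inner products with small fresh samples and reuse all other data.

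## III. Non-Uniform Sampling by Gradient Alignment

This section develops the scores (Section III-A) and the update of the selection distribution (Section III-B). It then explains why direct implementations use too much data (Section III-C).

### A. Alignment Scores

Given vectors $\hat g_1,\dots,\hat g_K$, consider the projected gradient steps
$$w_1=0,\qquad w_{j+1}=\Pi_{\mathcal W}\Big(w_j-\frac{\hat g_j}{K\epsilon}\Big).\tag{1}$$
Let $A_w$ be the linear map $x\mapsto 2^{-1/2}(x,\langle x,w\rangle)$, which has operator norm at most $1$ for $w\in\mathcal W$. Define
$$\phi(z)=\frac1K\sum_{j=1}^KA_{w_j}g(w_j,z),\qquad y=\frac1K\sum_{j=1}^KA_{w_j}\hat g_j.\tag{2}$$
Expectations of $\phi$ are always over a new $z$, with the iterates held fixed.

**Proposition 1.** *Under Assumption 1, the average $\bar w$ of $w_1,\dots,w_K$ satisfies*
$$f(\bar w)-f(w^\star)\le\frac\epsilon2+\frac1{2K^2\epsilon}\sum_{j=1}^K\|\hat g_j\|^2+2\|\mathbb E_Q\phi-y\|.$$

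All proofs are in the appendix.

Let $\Phi$ be the matrix with columns $\Phi_k=\mathbb E_{P_k}\phi$, so that $\|\Phi_k\|\le1$. If the $\hat g_j$ come from devices selected according to $\lambda$, then $y$ estimates $\Phi\lambda$. The last term in Proposition 1 is then governed by
$$p=\Phi(\lambda^\star-\lambda).$$
The ideal *alignment score* of device $k$ is $s_k=\langle\Phi_k,p\rangle$. These scores satisfy
$$\langle s,\lambda^\star-\lambda\rangle=\|p\|^2,\qquad\|s\|_\infty\le\|p\|.\tag{3}$$
Thus they point toward the true mixture whenever $p\ne0$.

### B. Damped Device Selection

When samples are stored, the data required from a device depends on the largest probability it has ever received. We call this its *record* $\kappa_k$, and we slow the update above the record.

**Definition 1 (damped update).** Let $\lambda$ be a probability vector with $0<\lambda_k\le\kappa_k\le1$, and let $s\in\mathbb R^N$. Put $x_k=\lambda_ke^{s_k-\nu}$ and
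$$\lambda_k'=\min\{x_k,\sqrt{\kappa_kx_k}\},\qquad\kappa_k'=\max\{\kappa_k,\lambda_k'\},$$
where $\nu$ is the unique number for which $\sum_k\lambda_k'=1$.

This sum is continuous, increasing and piecewise quadratic in $e^{-\nu/2}$, so $\nu$ can be found by sorting the breakpoints.

**Proposition 2.** *Let $\Psi(\lambda,\kappa)=\sum_k\kappa_k-\sum_k\lambda_k^\star\log(\lambda_k\kappa_k)$. Then $\Psi(\lambda,\kappa)\ge\|\kappa\|_1$, and*
$$\Psi(\lambda',\kappa')-\Psi(\lambda,\kappa)\le-\langle s,\lambda^\star-\lambda\rangle+\tfrac12\|s\|_\infty^2.$$

At $\lambda_k=\kappa_k=1/N$, the potential equals $1+2\log N$. By (3), each update with ideal scores lowers it by at least $\|p\|^2/2$, even though $\Phi$ changes between rounds. Hence $\|p\|^2$ is at most $\epsilon^2$ on average over $O(\log N/\epsilon^2)$ rounds. The same potential shows that the records never sum to more than $1+2\log N$.

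### C. Naive Algorithms

*1) Estimating every source.* Estimating each column of $\Phi$ to accuracy $\epsilon$ costs about $Nd/\epsilon^2$ samples for a single round. This is the cost we want to avoid.

*2) Using new data in every round.* One training run costs about $d/\epsilon^2$ samples, so all rounds together would cost about $d/\epsilon^4$. The target sample would also have to be divided among the rounds.

## IV. DAS: A Sample-Optimal Data Mixing Algorithm

We now give an algorithm that estimates only inner products and reuses its training and target data (Section IV-A). We then state its guarantee (Section IV-B).

### A. Proposed DAS Algorithm

The number of rounds $T$, steps per round $K$, training block size $B$ and probe size $b$ are
$$T=\Big\lceil\frac{\log 2N}{\epsilon^2}\Big\rceil,\quad K=\Big\lceil\max\Big\{\frac1{\epsilon^2},\frac{m\epsilon^2}\iota\Big\}\Big\rceil,\quad B=\Big\lceil\frac d{K\epsilon^2}\Big\rceil,\quad b=\Big\lceil\frac{d\log 2N}{m\epsilon^2}\Big\rceil.$$
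Each device keeps a numbered list of blocks of $B$ samples. A block is drawn when it is first needed and is then stored.

**Algorithm 1 (DAS).** Set $\lambda^1=\kappa^1=(1/N,\dots,1/N)$. For $t=1,\dots,T$:

1. *Select.* Draw devices $k_1,\dots,k_K$ independently from $\lambda^t$.
2. *Train.* Run (1). If step $j$ is the $i$-th appearance of device $k_j$ in this round, let $\hat g_j$ be the average of $g(w_j,z)$ over that device's $i$-th block.
3. *Compare.* With $\phi$ and $y$ from (2), compute $r=\frac1m\sum_{i=1}^m\phi(z_i)-y$.
4. *Probe.* Each device $k$ draws $b$ new samples and returns the average $s_k$ of $\langle\phi(z),r\rangle$ over them.
5. *Update.* Apply Definition 1 to $(\lambda^t,\kappa^t)$ with scores $s/36$ to obtain $(\lambda^{t+1},\kappa^{t+1})$.

Return the average $\hat w$ of all $TK$ iterates.

Both vectors in the inner product of step 4 can be very inaccurate. The error in $r$ has norm about $\sqrt{d/m}$, and the error in a device's average of $\phi$ has norm about $\sqrt{d/b}$. The probe is independent of $r$, however, so the inner product of the two errors is only about $\sqrt{d/(mb)}\le\epsilon$.

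### B. Sample Complexity

**Theorem 1.** *Suppose that Assumptions 1–4 hold with $\tau\le\sigma\epsilon$, and that*
$$\frac{\iota\min\{N,\epsilon^{-2}\}}{\epsilon^2}\le m\le\frac d{\epsilon^2}.\tag{4}$$
*Then DAS satisfies $\mathbb Ef(\hat w)-f(w^\star)\le C\sigma R\epsilon$. The expected number of source samples it draws is at most*
$$C\Big(\frac{d\log 2N}{\epsilon^2}+\frac{\iota^2Nd}{m\epsilon^4}\Big).\tag{5}$$
*It uses $TK$ projections and $TK(B+m+Nb)$ gradient evaluations, both polynomial in $N$, $d$ and $1/\epsilon$.*

The upper limit in (4) loses nothing, since above it the target sample alone gives accuracy $\sigma R\epsilon$.

The main step is to show that reuse does not cause overfitting. For the quantities of any one round, define
$$\zeta_j=\hat g_j-\nabla F_{k_j}(w_j),\qquad e=\frac1K\sum_jA_{w_j}\zeta_j,\qquad\xi=\frac1m\sum_i\phi(z_i)-\mathbb E_Q\phi.$$

**Lemma 1.** *Under the hypotheses of Theorem 1, there is a random variable $Z\ge0$ with $\mathbb EZ^2\le C\epsilon^2$ such that, in every round $t$ and with $p=\Phi(\lambda^\star-\lambda^t)$,*
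$$\max_j\|\zeta_j\|\le\sqrt KZ,\qquad\|e\|\le Z,\qquad\|\xi\|\le Z\sqrt{d/(m\epsilon^2)},$$
$$\max_k|\langle\Phi_k,\xi\rangle|\le Z,\qquad|\langle p,\xi\rangle|\le Z(\|p\|+\epsilon).$$

Because training restarts from zero, earlier rounds affect the iterates only through the selected devices. Once the selection randomness is fixed, only $e^{O(m\epsilon^2)}$ device sequences are possible, and a union bound covers them all.

**Comparison:** When $m\ge\iota^2N/\epsilon^2$, the bound (5) is $O(d\log N/\epsilon^2)$. This exceeds the cost of the Genie only by a factor $O(\log N)$.

## V. Optimality of the Source and Target Sample Sizes

We show that no term of Theorem 1 can be removed (Section V-A), and then derive the minimax rates (Section V-B).

### A. Lower Bounds

**Theorem 2.** *Let $m\le d/(800\epsilon^2)$. Suppose that an algorithm draws at most $n$ source samples and has excess risk at most $\sigma R\epsilon/4$, with probability at least $9/10$, on every mixture instance. Then*
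$$m\ge c\,\frac{\min\{N,\epsilon^{-2}\}}{\epsilon^2}\qquad\text{and}\qquad n\ge c\Big(\frac d{\epsilon^2}+\frac{Nd}{m\epsilon^4}\Big).$$
*If the algorithm is non-adaptive, then $n\ge cNd/\epsilon^2$. The same conclusions hold for $\mu$-strongly convex risks at accuracy $\sigma^2\epsilon^2/(32\mu)$, with $R=\sigma/(2\mu)$.*

The theorem places no limit on computation. Its term $Nd/(m\epsilon^4)$ is the cost of finding the one source that equals the target, and it matches the cost of the probes in DAS.

### B. Minimax Rates

Let $\mathcal R(n,m)$ be the smallest excess risk, in the sense of an infimum, that can be guaranteed with probability $9/10$ on all mixture instances using at most $n$ source samples. Recall that
$$\rho=\min\Big\{1,\ \frac dm,\ \frac dn+\min\Big\{\frac Nm,\frac1{\sqrt m}\Big\}+\sqrt{\frac{Nd}{nm}}\Big\}.\tag{6}$$

**Theorem 3.** *For all $n,m\ge1$,*
$$c\,\sigma R\sqrt\rho\le\mathcal R(n,m)\le C\sigma R\sqrt{\iota\rho}.$$
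*The upper bound is attained with polynomially many gradient evaluations, projections and arithmetic operations.*

Define $\mathcal R_\mu(n,m)$ in the same way for instances with $\mu$-strongly convex $f$ and arbitrary $R$.

**Corollary 1.** *Let $n\ge m$ and $J=\lceil\log_2\log_2(4m)\rceil$. Then*
$$c\,\frac{\sigma^2\rho}\mu\le\mathcal R_\mu(n,m)\le CJ^4\iota\,\frac{\sigma^2\rho}\mu,$$
*and the upper bound again has polynomial cost.*

**Implications of Theorem 3.** The three summands in (6) are the costs of training the model, estimating the mixture and locating the useful sources. The last is the geometric mean of $d/n$ and $N/m$. It can therefore dominate only when $N>\sqrt m$, that is, when there are many devices. For $N\le\sqrt m$, the sum reduces to $d/n+N/m$ up to a constant.

## VI. Conclusion

We have determined, up to logarithmic factors, how many source and target samples are needed for convex Lipschitz learning under an unknown mixture. Selecting devices by gradient alignment attains the optimal trade-off and can save a factor of nearly $N$ over every non-adaptive allocation.

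The optimality concerns samples. DAS makes many passes over its stored data, and it remains open whether the number of gradient evaluations can be nearly linear in $n+m$. Heavy-tailed gradients and non-convex risks are also outside our analysis.

## Appendix

### A. Proof of Proposition 1

Let $u=\sqrt2(-w^\star,1)$. Then $\|u\|\le2$ and $\langle A_wx,u\rangle=\langle x,w-w^\star\rangle$. By convexity,
$$f(\bar w)-f(w^\star)\le\frac1K\sum_j\langle\nabla f(w_j),w_j-w^\star\rangle=\langle\mathbb E_Q\phi,u\rangle\le\langle y,u\rangle+2\|\mathbb E_Q\phi-y\|.$$
With $\gamma=1/(K\epsilon)$, nonexpansiveness of the projection gives
$$2\gamma\langle\hat g_j,w_j-w^\star\rangle\le\|w_j-w^\star\|^2-\|w_{j+1}-w^\star\|^2+\gamma^2\|\hat g_j\|^2.$$
Summing and dividing by $2\gamma K$ yields $\langle y,u\rangle\le\epsilon/2+\sum_j\|\hat g_j\|^2/(2K^2\epsilon)$. ∎

### B. Proof of Proposition 2

The first claim follows from $\lambda_k\kappa_k\le1$.

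If $x_k\le\kappa_k$, then $(\lambda_k',\kappa_k')=(x_k,\kappa_k)$. Otherwise $\lambda_k'=\kappa_k'=\sqrt{\kappa_kx_k}$. In both cases,
$$\log(\lambda_k'\kappa_k')=\log(\lambda_k\kappa_k)+s_k-\nu.\tag{7}$$
We have $\kappa_k'=\lambda_k'$ whenever $\kappa_k'\ne\kappa_k$. Therefore
$$\kappa_k'-\kappa_k\le\kappa_k'\log\frac{\kappa_k'}{\kappa_k}=\lambda_k'\log\frac{\kappa_k'}{\kappa_k}=\lambda_k'\Big(s_k-\nu-\log\frac{\lambda_k'}{\lambda_k}\Big).$$
By (7), the logarithmic part of $\Psi$ changes by $\nu-\langle s,\lambda^\star\rangle$. Adding the two changes cancels $\nu$:
$$\Psi(\lambda',\kappa')-\Psi(\lambda,\kappa)\le\langle s,\lambda-\lambda^\star\rangle+\langle s,\lambda'-\lambda\rangle-\mathrm{KL}(\lambda'\|\lambda).$$
By Pinsker's inequality, the last two terms total at most $\|s\|_\infty\|\lambda'-\lambda\|_1-\frac12\|\lambda'-\lambda\|_1^2\le\frac12\|s\|_\infty^2$. ∎

### C. Proof of Lemma 1

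*Two maximal inequalities.* If $\mathbb Ee^{aX_i}\le e^{a^2v/2}$ for all real $a$ and $i=1,\dots,M$, then integrating the union bound gives
$$\mathbb E\max_iX_i^2\le2v(\log 2M+1).\tag{8}$$

Call a vector martingale difference sequence $x_1,\dots,x_q$ *regular* if $\|x_i\|\le2\sqrt d$ and $\mathbb E[e^{\langle u,x_i\rangle}\mid\text{past}]\le e^{\|u\|^2/2}$ for all $u$. For $M$ regular sequences, with arbitrary dependence between them, the averages $\bar x^{(1)},\dots,\bar x^{(M)}$ satisfy
$$\mathbb E\max_l\|\bar x^{(l)}\|^2\le\frac{8d+32(\log M+1)}q.\tag{9}$$
To prove this, let $X_i$ be the partial sums of one sequence. Fix $a\ge\sqrt{8qd}$, and let $\theta$ be the first $i$ with $\|X_i\|\ge a$. If $\theta\le q$, expanding the square gives $a^2\le4qd+2W$, where
$$W=\sum_{i\le q}\mathbf 1\{i\le\theta\}\langle X_{i-1},x_i\rangle.$$
The vectors $\mathbf 1\{i\le\theta\}X_{i-1}$ are predictable and have norm at most $a$. So $W$ is sub-Gaussian with variance proxy $qa^2$, and
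$$\Pr(\|X_q\|\ge a)\le\Pr(W\ge a^2/4)\le e^{-a^2/(32q)}.$$
A union bound and integration give (9).

For fixed iterates, $\|\phi\|\le\sqrt d$. Convexity of the exponential and $\|A_w\|\le1$ also give
$$\mathbb E_Pe^{\langle u,\phi-\mathbb E_P\phi\rangle}\le e^{\|u\|^2/2}\qquad\text{for }P\in\{P_1,\dots,P_N,Q\}.\tag{10}$$
Thus independent centered copies of $\phi$ form a regular sequence.

*Counting the possible selections.* Regard the first $K$ blocks of every device as drawn in advance. Generate the selections from uniform variables $U_{t,j}\in(0,1)$, independent of each other and of all data, by setting
$$k_j=\min\{k:\lambda_1^t+\dots+\lambda_k^t\ge U_{t,j}\}.$$
Neither convention changes the law of the algorithm.

Let $\mathcal G$ be the set of probability vectors whose entries are multiples of $1/K$. For every value of $\lambda^t$, the index $k_j$ is a nondecreasing function of $U_{t,j}$. Given $U=(U_{t,j})$, the sequence in round $t$ is therefore determined by how often each device occurs. It follows that every selected sequence lies in a set $\mathcal S$ that depends only on $U$ and has $|\mathcal S|\le T|\mathcal G|$.

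Put $H=m\epsilon^2/\iota$. By (4), $H\ge\min\{N,\epsilon^{-2}\}\ge2$ and $T,K\le m$. If $H\ge\epsilon^{-2}$, then $K\le2H$. Otherwise $N\le H$. Hence
$$\log|\mathcal G|=\log\binom{N+K-1}K\le\min\{N,K\}\log(N+K)\le2m\epsilon^2.$$
Each of $\log T$, $\log K$ and $\log N$ is at most $\iota\le m\epsilon^2$.

*Defining $Z$.* For each $S\in\mathcal S$, consider the quantities that a round would produce with the fixed device sequence $S$. Let $Z$ be the maximum, over all $S$, of
$$\max_j\frac{\|\zeta_j\|}{\sqrt K},\qquad\|e\|,\qquad\sqrt{\frac{m\epsilon^2}d}\,\|\xi\|,\qquad\max_v\frac{|\langle v,\xi\rangle|}{\|v\|}.$$
Here $v$ ranges over the nonzero vectors among $\Phi_1,\dots,\Phi_N$ and $\Phi(\lambda^\star-\pi)$ for $\pi\in\mathcal G$. The logarithm of the total number of terms is at most $Cm\epsilon^2\le Cd$.

Condition on $U$. For a fixed $S$, different steps use different blocks. So $\zeta_j$ and $e$ are averages of regular sequences of lengths $B$ and $KB$, respectively. By (9), the first two types of term contribute at most $Cd/(KB)\le C\epsilon^2$ to $\mathbb EZ^2$.

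Now also condition on the blocks. For each $S$, the function $\phi$ and the vectors $v$ are fixed, while the target sample remains independent. By (9) and (10), the third type contributes at most $(m\epsilon^2/d)\cdot Cd/m=C\epsilon^2$. By (8) with variance proxy $1/m$, the fourth contributes at most $C\epsilon^2$. This proves $\mathbb EZ^2\le C\epsilon^2$ and the first four inequalities of the lemma.

*Bounding $\langle p,\xi\rangle$.* Fix an outcome of the algorithm and a round $t$. Following Maurey, let $\pi\in\mathcal G$ be the empirical distribution of $K$ auxiliary independent draws from $\lambda^t$. Then $\mathbb E_\pi\pi=\lambda^t$ and $\mathbb E_\pi\|\Phi(\pi-\lambda^t)\|^2\le1/K\le\epsilon^2$. Therefore
$$|\langle p,\xi\rangle|\le\mathbb E_\pi|\langle\Phi(\lambda^\star-\pi),\xi\rangle|\le Z\,\mathbb E_\pi\|\Phi(\lambda^\star-\pi)\|\le Z(\|p\|+\epsilon).\qquad∎$$

### D. Proof of Theorem 1

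Fix a round $t$ and write $\lambda=\lambda^t$. Define the selection error
$$e'=\frac1K\sum_jA_{w_j}\Big(\nabla F_{k_j}(w_j)-\sum_k\lambda_k\nabla F_k(w_j)\Big).$$
Condition on all blocks, the target sample and the earlier rounds. The $k_j$ are then independent with law $\lambda$, and $w_j$ depends only on $k_1,\dots,k_{j-1}$. The summands are thus martingale differences with second moment at most $1$, so $\mathbb E\|e'\|^2\le1/K\le\epsilon^2$.

We have $y=\Phi\lambda+e+e'$, and Assumption 4 gives $\|\mathbb E_Q\phi-\Phi\lambda^\star\|\le\epsilon$. Consequently, there is a vector $h$ with
$$\mathbb E_Q\phi-y=p+h,\qquad r=p+h+\xi,\qquad\|h\|\le\epsilon+Z+\|e'\|.$$
Put $Y=\|h\|+Z$, so that $\mathbb EY^2\le C\epsilon^2$.

Write $s_k=\langle\Phi_k,r\rangle+X_k$. Given everything before the probe, (10) shows that $X_k$ is centered and sub-Gaussian with variance proxy $\|r\|^2/b$.

*• Bounding $\langle s,\lambda^\star-\lambda\rangle$.* Its conditional mean is $\langle p,r\rangle$. By Lemma 1,
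$$\langle p,r\rangle\ge\|p\|^2-\|p\|Y-Z\epsilon\ge\tfrac12\|p\|^2-\tfrac12Y^2-Z\epsilon.$$
Hence
$$\mathbb E\langle s,\lambda^\star-\lambda\rangle\ge\tfrac12\mathbb E\|p\|^2-C\epsilon^2.\tag{11}$$

*• Bounding $\|s\|_\infty$.* Lemma 1 and $m\epsilon^2\le d$ give
$$\max_k|\langle\Phi_k,r\rangle|\le\|p\|+Y,\qquad\sqrt{m\epsilon^2/d}\,\|r\|\le\|p\|+Y.$$
By (8) and the choice of $b$,
$$\mathbb E\max_kX_k^2\le\frac{4\log 2N}b\,\mathbb E\|r\|^2\le4\,\mathbb E(\|p\|+Y)^2.$$
Minkowski's inequality now gives
$$\mathbb E\|s\|_\infty^2\le9\,\mathbb E(\|p\|+Y)^2\le18\,\mathbb E\|p\|^2+C\epsilon^2.\tag{12}$$

*• Summing over rounds.* Let $\Psi_t=\Psi(\lambda^t,\kappa^t)$, and let $p_t$ be the vector $p$ of round $t$. Apply Proposition 2 to $s/36$ and use (11) and (12):
$$\mathbb E\Psi_{t+1}-\mathbb E\Psi_t\le\Big(-\frac1{72}+\frac9{36^2}\Big)\mathbb E\|p_t\|^2+C\epsilon^2=-\frac{\mathbb E\|p_t\|^2}{144}+C\epsilon^2.$$
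We have $\Psi_1=1+2\log N$ and $\Psi_{T+1}\ge\|\kappa^{T+1}\|_1$. Also, $\log 2N\le T\epsilon^2\le2\log 2N$. Thus
$$\frac1T\sum_t\mathbb E\|p_t\|^2\le C\epsilon^2,\qquad\mathbb E\|\kappa^{T+1}\|_1\le C\log 2N.\tag{13}$$

*• Bounding the excess risk.* Lemma 1 gives $\|\hat g_j\|^2\le2+2KZ^2$. By Proposition 1, the average iterate of round $t$ has excess risk at most
$$\frac\epsilon2+\frac1{K\epsilon}+\frac{Z^2}\epsilon+2\|p_t\|+2\|h\|.$$
Take expectations and average over $t$. Convexity and (13) give $\mathbb Ef(\hat w)-f(w^\star)\le C\epsilon$.

*• Counting samples.* Let $n_{t,k}$ be the number of appearances of device $k$ in round $t$. It is conditionally binomial with mean $K\lambda_k^t$, so $\mathbb E\exp(n_{t,k}-2K\lambda_k^t)\le1$. By Jensen's inequality,
$$\mathbb E\max_t(n_{t,k}-2K\lambda_k^t)\le\log T.$$
Device $k$ draws $\max_tn_{t,k}$ blocks, and $\lambda_k^t\le\kappa_k^{T+1}$. By (13), the expected number of stored samples is at most
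$$B\,(CK\log 2N+N\log T).$$
Since $K\epsilon^2\le2d$, we have $B\le2d/(K\epsilon^2)$. Together with $K\ge m\epsilon^2/\iota$ and $\log T\le\iota$, this bounds the display by (5). The probes use $TNb\le CNd\log^2(2N)/(m\epsilon^4)$ further samples. The operation counts follow directly from Algorithm 1. ∎

### E. Proof of Theorem 2

*The instances.* Let $\mathcal W$ be the unit ball of $\mathbb R^H$, with $H\le d$, and let $z\in\{\pm1\}^H$. Use the loss $-\langle z,w\rangle$, or $\frac12\|w\|^2-\langle z,w\rangle$ in the strongly convex case.

Every source below is a product distribution whose mean has norm at most $1$. By Hoeffding's lemma it has sub-Gaussian variance proxy $1$. A mixture has proxy $2$, by a second application of that lemma to the random source mean. Assumptions 1–3 therefore hold with $\sigma=2$ and $R=1$. General parameters follow by replacing $\ell(w,z)$ with $(\sigma R/2)\,\ell(w/R,z)$.

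The target mean will be $\epsilon v/\sqrt H$, with $v$ uniform on $\{\pm1\}^H$. Say that $u$ *finds* $v$ if $\|u\|\le1$ and $\langle u,v\rangle\ge\sqrt H/2$.

For the linear loss, an output with excess risk at most $\epsilon/2$ finds $v$. For the quadratic loss, an output with excess risk at most $\epsilon^2/8$ is within $\epsilon/2$ of the target mean, so its normalization finds $v$. In either case, the algorithm finds $v$ with probability at least $0.9$.

**Claim.** *Suppose that $\mathrm{KL}(Q_v\|\mathrm{Unif})\le\epsilon^2$ for all $v$. A procedure that sees at most $H/(200\epsilon^2)$ independent samples of $Q_v$, and otherwise only independent randomness, finds $v$ with probability less than $0.74$.*

Indeed, its data $X$ satisfy $I(v;X)\le H/200$. Pinsker's inequality and the independence of the coordinates of $v$ give
$$\mathbb E\|\mathbb E[v\mid X]\|^2\le2\sum_iI(v_i;X)\le2I(v;X)\le H/100.$$
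So $\mathbb E\langle u,v\rangle\le\sqrt H/10$. Markov's inequality for the nonnegative variable $1+\langle u,v\rangle/\sqrt H$ bounds the success probability by $1.1/1.5<0.74$. This proves the claim.

Put $D=\lfloor d\rfloor\ge d/2$ and $n_0=D/(400\epsilon^2)$. By hypothesis, $m\le n_0$.

*• The target sample size.* Let $H=\min\{\lfloor N/2\rfloor,\lfloor\epsilon^{-2}\rfloor,D\}$. For $i\le H$ and $s=\pm1$, let source $(i,s)$ be uniform conditioned on $z_i=s$. Any remaining sources are uniform and have weight zero. Give source $(i,s)$ the weight $(1+sv_i\epsilon\sqrt H)/(2H)$.

The target then has density $1+\epsilon\langle v,z\rangle/\sqrt H$ relative to the uniform law. Its mean is $\epsilon v/\sqrt H$, and its $\chi^2$-divergence from that law is $\epsilon^2$. The sources do not depend on $v$, so the claim forces $m>H/(200\epsilon^2)$. Since $m\le n_0$, we must have $H\ne D$. Therefore
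$$m\ge\frac{\min\{N,\epsilon^{-2}\}}{600\epsilon^2},\qquad m\epsilon^2\ge\frac1{200}.\tag{14}$$

*• The training cost.* From now on let $H=D$ and $a=\epsilon/\sqrt D$. Let $Q_v$ be the product law with mean $av$, for which $\mathrm{KL}(Q_v\|\mathrm{Unif})\le Da^2=\epsilon^2$. If all sources and the target equal $Q_v$, the claim forces $n+m>2n_0$. Hence $n>n_0$.

*• The cost of finding the right source.* Draw $v^0,v^1,\dots,v^N$ independently and uniformly, and let source $k$ be $Q_{v^k}$. Let $\mathbb P_k$ describe the experiment whose target is $Q_{v^k}$. For $k\ge1$ this is a distribution over mixture instances. The law $\mathbb P_0$ serves only as a reference.

Let $n_k$, for $k\ge1$, be the number of samples drawn from source $k$. Under $\mathbb P_k$, abort the algorithm if it requests more than $n_0$ of these. The resulting procedure sees at most $2n_0$ samples of $Q_{v^k}$, so the claim applies. It follows that
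$$\mathbb P_k(n_k>n_0)\ge0.16\qquad(k=1,\dots,N).\tag{15}$$

The target sample has the same marginal law in every experiment. For a non-adaptive algorithm, (15) thus also holds under $\mathbb P_0$. Summing over $k$ gives $n\ge0.16Nn_0$, as required.

For an adaptive algorithm, compare the laws of its transcript under $\mathbb P_0$ and $\mathbb P_k$. Given the past, a draw from a source other than $k$ has the same law in both. To describe a draw from source $k$, put
$$\alpha=\operatorname{artanh}(a)\sum_{\text{earlier draws }z\text{ from }k}z,\qquad\beta=\operatorname{artanh}(a)\sum_{i=1}^mz_i.$$
By Bayes' rule, the next draw has independent coordinates. Their means are $a\tanh\alpha_i$ under $\mathbb P_0$ and $a\tanh(\alpha_i+\beta_i)$ under $\mathbb P_k$.

The KL divergence between random signs with means $x$ and $x'$ is at most $(x-x')^2/(1-x'^2)$. Since $\tanh$ is $1$-Lipschitz, each draw from source $k$ contributes at most $a^2\|\beta\|^2/(1-a^2)$. Moreover, $a\le1/2$ and $ma^2\le1$, so
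$$\mathbb E_0\|\beta\|^2\le4a^2D(m+m^2a^2)\le8Dma^2.$$
The chain rule and $\sum_{k\ge1}n_k\le n$ give, for the transcript laws,
$$\sum_{k=1}^N\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{na^2}{1-a^2}\mathbb E_0\|\beta\|^2\le\frac{11nm\epsilon^4}D.$$

Put $V=nm\epsilon^4/(ND)$. Average (15) over $k$, and apply Pinsker's inequality, Jensen's inequality and (14):
$$0.16\le\frac n{Nn_0}+\sqrt{6V}=\frac{400V}{m\epsilon^2}+\sqrt{6V}\le80000V+\sqrt{6V}.$$
Hence $V\ge c$, which gives $n\ge cNd/(m\epsilon^4)$. ∎

### F. Proof of Theorem 3

*Lower bound.* Suppose that accuracy $\sigma R\epsilon/4$ is achievable for some $\epsilon\le1/2$. Either $\epsilon^2>d/(800m)$, or Theorem 2 shows that $\epsilon^2$ is at least a constant times each of the three summands in (6). In both cases $\epsilon^2\ge c\rho$. Since $\rho\le1$, the lower bound follows.

*Upper bound.* We show that, for every $\delta\in(0,1)$, excess risk
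$$C\delta^{-3/2}\sigma R\sqrt{\iota\rho}\tag{16}$$
is achievable with probability at least $1-\delta$.

The output $0$ has excess risk at most $\sigma R$. By Markov's inequality, SGD on the target sample has excess risk at most $\delta^{-1}\sigma R\sqrt{d/m}$ with probability $1-\delta$. These cover the first two entries of (6).

Suppose that the third entry is the minimum, and set $\epsilon^2=C'\iota\rho/\delta$ for a large constant $C'$. If $\epsilon>1/2$ or $\epsilon^2>d/m$, one of the two baselines already achieves (16).

Otherwise (4) holds, because $\epsilon^2\ge\iota\min\{N/m,m^{-1/2}\}$. Since $\rho\ge d/n$ and $\rho^2\ge Nd/(nm)$, the bound (5) is at most $\delta n/2$. Run DAS, and abort if it requests more than $n$ samples. By Markov's inequality, it aborts with probability at most $\delta/2$. Likewise, the full run has excess risk above $2C\sigma R\epsilon/\delta$ with probability at most $\delta/2$. This proves (16), and $\delta=1/10$ gives the theorem. ∎

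### G. Proof of Corollary 1

The lower bound follows from the strongly convex case of Theorem 2, exactly as in Appendix F.

For the upper bound, note that $J\le m\le n$. Use $J$ stages, each with its own $\lfloor m/J\rfloor$ target samples and $\lfloor n/J\rfloor$ source samples. This increases $\rho$ by a factor of at most $2J$. By (16) with $\delta=1/(10J)$, a stage on a domain of radius $R$ achieves excess risk $\omega\sigma R$ with probability $1-\delta$, where $\omega=CJ^2\sqrt{\iota\rho}$ and $C\ge1$.

For every $w\in\mathcal W$,
$$\frac\mu2\|w-w^\star\|^2\le f(w)-f(w^\star)\le\sigma\|w-w^\star\|.$$
So the initial excess risk is at most $\Delta_0=2\sigma^2/\mu$.

Suppose that the current point has excess risk at most $\Delta_i$. Run the next stage on the intersection of $\mathcal W$ with the ball of radius $\sqrt{2\Delta_i/\mu}$ around that point. This set contains $w^\star$. If the stage succeeds, its output has excess risk at most
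$$\Delta_{i+1}=\sqrt{\Delta_i\Delta_*},\qquad\text{where }\Delta_*=2\omega^2\sigma^2/\mu.$$

All stages succeed with probability at least $9/10$. Since $\rho\ge1/m$, we have $\Delta_0/\Delta_*=\omega^{-2}\le m$. Therefore
$$\Delta_J=\Delta_*(\Delta_0/\Delta_*)^{2^{-J}}\le2\Delta_*\le CJ^4\iota\,\frac{\sigma^2\rho}\mu.\qquad∎$$
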